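# Limits of preconditioning for Newton-type methods under a weak nonlinearity condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider ill-posed equations $F(x)=y$ and Newton-type iterations with preconditioner $L^{-2s}$, $-a/2<s\le0$, where $L$ generates a Hilbert scale in which $F'(x^\dagger)$ smooths by at least $a$ orders. Egger conjectured that the optimal convergence rates of these iterations persist under a nonlinearity condition
$$F'(x)=R(x)F'(x^\dagger)+Q(x),$$
in which $Q(x)$ smooths by only $b\in[0,a]$ orders. Under the usual scaling and smallness assumptions, we show that the conjecture is true if and only if $b\ge-2s$. In this range it also holds for Newton-$\nu$-methods with $\nu\ge1$. Outside it, the iterates can tend to infinity for exact data.

A truncated preconditioner with a-priori stopping restores the rates if $F'(x^\dagger)$ also satisfies a lower bound in the scale and the smoothness $u$ of the solution reaches an explicit threshold. For $b<-s$ and eigenvalues of $L$ of order $j^{1/d}$, this threshold is sharp for all algorithms, including randomized ones. Below it, the worst-case number of evaluations needed for the optimal rate at noise level $\delta$ is $\exp(\Theta(\delta^{-d/(a+u)}))$.

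## 1 Introduction

Let $F:\mathcal D(F)\subset\mathcal X\to\mathcal Y$ be a differentiable map between real Hilbert spaces. We want to approximate a solution $x^\dagger$ of
$$F(x)=y\qquad\text{from data }y^\delta\text{ with }\|y-y^\delta\|\le\delta. \tag{1}$$
For large problems, the linearized equations of Newton's method are themselves solved by an iteration, and the inner steps dominate the cost. To reduce their number, Egger [6] proposed the preconditioned methods
$$x_{n+1}=x_0+L^{-s}g_n(B_n^*B_n)B_n^*\big[y^\delta-F(x_n)+F'(x_n)(x_n-x_0)\big],\qquad B_n=F'(x_n)L^{-s}. \tag{2}$$
Here $g_n$ describes the inner solver, $s\le0$, and $L$ generates a Hilbert scale with norms $\|x\|_r=\|L^rx\|$. The derivative $T:=F'(x^\dagger)$ is linked to the scale by
$$\|Th\|\le\overline m\,\|h\|_{-a},\qquad h\in\mathcal X. \tag{3}$$
For solutions of smoothness $0<u\le a+2s$, he obtained the optimal rate
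$$\|x_{n_*}-x^\dagger\|=O\big(\delta^{\frac u{a+u}}\big) \tag{4}$$
after $O(\delta^{-(a+s)/(a+u)})$ inner steps of a $\nu$-method. The saving grows as $s$ approaches $-a/2$.

The proof requires $F'(x)=R(x)T$ with $R(x)$ close to the identity. In [6, Remark 6] it is conjectured that, at least for the iteratively regularized Gauß-Newton method (IRGN) and the Newton-Landweber iteration, this can be relaxed to
$$F'(x)=R(x)T+Q(x),\qquad\|R(x)-I\|\le C_R,\qquad\|Q(x)h\|\le C_Q\,|||x-x^\dagger|||_{b-a}\,|||h|||_{-b} \tag{5}$$
for some $b\in[0,a]$. The shifted norms $|||\cdot|||_r$ are defined in Section 3.

We settle this conjecture, and we also ask whether other algorithms can succeed where (2) fails. The answer to the second question involves a lower link condition
$$\underline m\,\|h\|_{-\tilde a}\le\|Th\|,\qquad h\in\mathcal X, \tag{6}$$
with $\tilde a\ge a$, and the number
$$u_*:=\frac{\tilde a-a}{a+s}\,\max\{0,\ -s-b,\ b-a-s\}. \tag{7}$$
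Our results are the following. The positive ones need the scaling and smallness assumptions of Section 4.1.

i) If $b\ge-2s$, the conjecture is true, and it extends to the $\nu$-methods with $\nu\ge1$ (Theorem 1).

ii) If $b<-2s$, it is false. For each of these methods there is a smooth $F$ for which the iterates diverge from initial guesses arbitrarily close to $x^\dagger$ (Theorem 3).

iii) With a truncated preconditioner and a-priori stopping, the rate (4) and the iteration count are recovered if $-s\le b\le a+s$, or if (6) holds and $u\ge u_*$ (Theorem 2).

iv) Let $b<-s$ and $u<u_*$, and let the eigenvalues of $L$ grow like $j^{1/d}$. Then every algorithm needs $\exp(c\,\delta^{-d/(a+u)})$ evaluations of $F$ and $F'$ to guarantee (4). If the hypotheses hold on all of $\mathcal X$, this is sharp up to the value of $c$ (Theorem 4 and Corollary 1).

Sections 2 and 3 describe the methods, earlier work, and the facts on Hilbert scales that we use. Section 4 contains the convergence analysis, and Section 5 the counterexample and the lower bound.

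## 2 Newton-type regularization methods

### 2.1 Inner solvers and stopping

We fix numbers $\sigma_n$ with
$$1\ge\sigma_n\ge\sigma_{n+1}\ge\sigma_n/q>0,\qquad\sigma_n\to0, \tag{8}$$
and positive Lipschitz functions $g_n$ on $[0,1]$. With $r_n(\lambda):=1-\lambda g_n(\lambda)$, we require
$$(\lambda+\sigma_n^2)\,g_n(\lambda)\le C_g,\qquad(\lambda+\sigma_n^2)\,|r_n(\lambda)|\le C_g\sigma_n^2. \tag{9}$$

**Example 1** These conditions hold for Tikhonov regularization with parameter $\sigma_n^2$, which gives IRGN. They also hold for $k_n$ Landweber steps with $\sigma_n=k_n^{-1/2}$, and for $k_n$ steps of a $\nu$-method, $\nu\ge1$, with $\sigma_n=k_n^{-1}$; see [8, Chapters 5 and 6].

As in [6], the a-posteriori stopping index is the smallest $n_*\ge1$ with
$$\max\{\|F(x_{n_*-1})-y^\delta\|,\ \|F(x_{n_*})-y^\delta\|\}\le\tau\delta. \tag{10}$$

### 2.2 Earlier results

For $s=0$ and $b=0$, conditions of type (5) were used by Blaschke, Neubauer and Scherzer [3] and by Kaltenbacher [12], from whom the idea of testing two residuals stems. Jin and Tautenhahn [10] treat the ordinary discrepancy principle for $s=0$. They assume commutator estimates and positive residual functions, which excludes the $\nu$-methods.

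In Hilbert scales, the quantity $b+2s$ appears as an upper limit for the smoothness in work on Landweber iteration [7, 16] and on inexact Newton methods [11]; see also [9]. These papers assume Hölder continuity of $F'$ in a norm of order $b$ instead of (5), and [11] uses a two-sided link condition on a whole ball. Theorem 1 needs only (3) and allows $u>b+2s$.

Our lower bound is stated in the oracle model of Nemirovsky and Yudin [15]; for recent lower bounds for linear systems, see [5]. Hiding a direction by concentration of measure is a known technique in optimization, used for instance for inexact oracles in [17]. Exponential lower bounds for certain Markov chain methods in nonlinear regression are proved in [2]. Our task is to hide a direction while respecting (3), (5), (6) and the source condition, and these constraints produce the threshold $u_*$.

## 3 Hilbert scales

Let $L$ be selfadjoint and unbounded in $\mathcal X$, normalized so that $L\ge I$, and let $\mathcal X_r$ be the space with norm $\|\cdot\|_r$. Throughout,
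$$-a/2<s\le0,\qquad0\le b\le a,\qquad0<u\le a+2s.$$
We omit $s=-a/2$, where the range of $u$ is empty. Put $B:=TL^{-s}$ and $|B|:=(B^*B)^{1/2}$. We use two consequences of the Heinz inequality; see [7] or [6, Proposition 1].

**Proposition 1** *Let (3) hold, let the extension of $T$ to $\mathcal X_{-a}$ be injective, and let $0\le\kappa\le1$. Then $\mathcal R(|B|^\kappa)\subset\mathcal X_{\kappa(a+s)}$ and*
$$\|h\|_{\kappa(a+s)}\le\overline m^{\,\kappa}\,\||B|^{-\kappa}h\|. \tag{11}$$
*If (6) also holds, then $\mathcal X_{\kappa(\tilde a+s)}\subset\mathcal R(|B|^\kappa)$ and*
$$\||B|^{-\kappa}h\|\le\underline m^{-\kappa}\,\|h\|_{\kappa(\tilde a+s)}. \tag{12}$$

The shifted norms of [6, 7] are
$$|||x|||_r:=\big\||B|^{\frac{s-r}{a+s}}L^sx\big\|.$$
They may be infinite, and the bound on $Q$ in (5) is required whenever both factors are finite. We abbreviate
$$\theta=\frac{-s}{a+s},\qquad p=\frac{u-s}{a+s},\qquad\gamma=\frac{b+s}{a+s},\qquad\gamma'=\frac{a-b+s}{a+s}.$$
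Then
$$0\le\theta<p\le1,\qquad\gamma,\gamma'\in[-\theta,1],\qquad\gamma+\gamma'=1-\theta. \tag{13}$$
In this notation $b\ge-2s$ means $\gamma\ge\theta$, and $u_*=(\tilde a-a)\max\{0,-\gamma,-\gamma'\}$. By (11), $\|x\|\le\overline m^{\,\theta}|||x|||_0$.

Let $P_t$ be the spectral projector of $|B|$ for $[0,t]$. For $\sigma>0$, put $|h|_\sigma:=(\|Bh\|^2+\sigma^2\|h\|^2)^{1/2}$. The spectral theorem gives
$$\||B|^\kappa h\|\le\sigma^{\kappa-1}|h|_\sigma,\qquad0\le\kappa\le1. \tag{14}$$

## 4 Convergence of preconditioned iterations

### 4.1 Basic assumptions

**Assumption 1** *Let $F(x^\dagger)=y$, and let $\mathcal B_\rho$ be the closed ball in $\mathcal X$ around $x^\dagger$ of radius $\rho\in(0,\infty]$.*

(A1) *Condition (3) holds, and the extension of $T$ to $\mathcal X_{-a}$ is injective.*

(A2) *$F$ is Fréchet differentiable on $\mathcal B_\rho$, and $B(x):=F'(x)L^{-s}$ satisfies $\|B(x)\|\le1$ there.*

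(A3) *Condition (5) holds for $x\in\mathcal B_\rho$.*

(A4) *$z^\dagger:=L^s(x^\dagger-x_0)=|B|^pw$ with $\|w\|\le\omega$.*

In this section, $C$ denotes constants depending only on $a,s,b,u,\overline m,C_g,q,\sigma_0$, and on $\tilde a,\underline m$ where (6) is used. The *smallness condition* means that $C_R$, $C_Q\omega$ and $\omega/\rho$ lie below a positive bound depending on the same quantities.

**Remark 1** In [6] the scaling is imposed only at $x^\dagger$. We impose it on the ball so that (9) can be applied to $B_n$. For Theorem 1 it would suffice to assume $\|B\|\le1/2$, since (19) below then gives $\|B_n\|\le1$. Remark 6 of [6] also names an exponent $\beta$ that does not occur in its formula. We take the formula as printed.

With $e=L^s(x-x^\dagger)$, condition (A3) gives
$$\|(B(x)-B)h\|\le C_R\|Bh\|+C_Q\,\||B|^{\gamma'}e\|\;\||B|^\gamma h\|,\qquad h\in\mathcal X_{-s}. \tag{15}$$
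If $\gamma\ge0$, this extends to $h\in\mathcal X$ by density. From (A4), (11) and (14) we obtain
$$\|z^\dagger\|_{u-s}\le\overline m^{\,p}\omega,\qquad|\langle z^\dagger,h\rangle|\le\omega\sigma^{p-1}|h|_\sigma. \tag{16}$$

We analyse (2) together with a variant. Let $B_n=B(x_n)\Pi_n$, where $\Pi_n=I$ for the *original iteration*. For the *truncated iteration*, $\Pi_n$ is the spectral projector of $L$ for $[1,\Lambda_n]$, with $\Lambda_n:=\sigma_n^{-1/(a+s)}$. Combining Newton steps with smoothing or projection is a classical idea, cf. [13, 14].

Write
$$z_n=L^s(x_n-x_0),\qquad e_n=z_n-z^\dagger,\qquad\delta_n=\omega\sigma_n^{p+1}.$$
For both iterations $z_n\in\mathcal R(\Pi_n)$, and (16) implies
$$\|(I-\Pi_n)z^\dagger\|_t\le C\Lambda_n^t\sigma_n^{-1}\delta_n\quad(t\le u-s),\qquad|(I-\Pi_n)z^\dagger|_{\sigma_n}\le C\delta_n. \tag{17}$$
Let $\sigma_\delta:=(\delta/\omega)^{1/(p+1)}$, with $\delta$ so small that $\sigma_\delta\le\sigma_0$. Let $N(\delta)$ be the smallest $N\ge1$ with $\sigma_{N-1}\le\sigma_\delta$. Then
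$$\sigma_\delta\le q\sigma_n\ \text{ and }\ \delta\le q^2\delta_n\quad\text{for }n<N(\delta),\qquad\omega\sigma_\delta^{p-\theta}=\omega^{\frac a{a+u}}\delta^{\frac u{a+u}}. \tag{18}$$

### 4.2 A-priori estimates

The following estimate for one step uses no comparison of $g_n(B_n^*B_n)$ with $g_n(B^*B)$. For this reason it applies to oscillating residual polynomials.

**Lemma 1** *Let Assumption 1 hold. Let $n<N(\delta)$, $x_n\in\mathcal B_\rho$ and $|e_n|_{\sigma_n}\le K\delta_n$ with $K\ge1$. Suppose that*
$$\|(B(x_n)-B)h\|\le\tfrac1{4K}|h|_{\sigma_n}\quad(h\in\mathcal R(\Pi_n)),\qquad\|F(x_n)-y-Be_n\|\le\delta_n. \tag{19}$$
*Then, with $C$ independent of $K$,*
$$|e_{n+1}|_{\sigma_n}\le C\delta_n,\qquad z_{n+1}=B_n^*v\quad\text{with}\quad\|v\|\le C\omega\sigma_n^{p-1}.$$

*Proof.* Put $\sigma=\sigma_n$, $\hat z=\Pi_nz^\dagger$, and $D=(B_n^*B_n+\sigma^2)^{1/2}$ on $\mathcal R(\Pi_n)$. By (19), $|h|_\sigma\le2\|Dh\|$ on this space. Hence (16) gives $|\langle\hat z,h\rangle|\le2\omega\sigma^{p-1}\|Dh\|$, that is,
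$$\|D^{-1}\hat z\|\le2\omega\sigma^{p-1}.$$
We have $z_{n+1}=B_n^*v$ with $v=g_n(B_nB_n^*)(B_n\hat z+f)$, where
$$f=(y^\delta-y)-(F(x_n)-y-Be_n)+(B(x_n)-B)(z_n-\hat z)+B(z^\dagger-\hat z).$$
By (17)–(19), $\|f\|\le C\delta_n$. Now apply (9) to the formula for $v$ and to
$$z_{n+1}-\hat z=-r_n(B_n^*B_n)\hat z+g_n(B_n^*B_n)B_n^*f.$$
This yields
$$\|v\|\le C_g\|D^{-1}\hat z\|+C_g\sigma^{-2}\|f\|,\qquad\|D(z_{n+1}-\hat z)\|\le C_g\sigma^2\|D^{-1}\hat z\|+C_g\|f\|.$$
Together with (17), both assertions follow. □

**Proposition 2** *Let $b\ge-2s$, and let Assumption 1 and the smallness condition hold. There is a constant $K\le C$ such that the original iterates satisfy $x_n\in\mathcal B_\rho$ and*
$$|e_n|_{\sigma_n}\le K\delta_n,\qquad\||B|^{-\theta}e_n\|\le K\omega\sigma_n^{p-\theta},\qquad0\le n\le N(\delta). \tag{20}$$

*Proof.* For $n=0$, (20) holds if $K\ge2\sigma_0^{-2}$. We determine $K$ below and then require
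$$\overline m^{\,\theta}K\omega\le\rho,\qquad C_R+C_QK\omega\le\frac1{4K}.$$
By the first requirement, (20) implies $x_n\in\mathcal B_\rho$.

Assume (20) for some $n<N(\delta)$. Interpolation and (13) give
$$\beta_n:=\||B|^{\gamma'}e_n\|\le K\omega\sigma_n^{p+\gamma'}\le K\omega\sigma_n^{1-\gamma}.$$
By (14) and (15), $\|(B(x)-B)h\|\le|h|_{\sigma_n}/(4K)$ for all $h$ and all $x$ on the segment from $x^\dagger$ to $x_n$. With the mean value inequality this proves (19), so Lemma 1 applies.

Let $t>0$ and $h\in\mathcal R(P_t)$. Since $\gamma\ge\theta$, (15) shows
$$|\langle z_{n+1},h\rangle|\le\|v\|\,\|B_nh\|\le\|v\|\,\big(2t^{1-\theta}+C_Q\beta_nt^{\gamma-\theta}\big)\,\||B|^\theta h\|.$$
By duality, this bounds $\||B|^{-\theta}P_tz_{n+1}\|$. Splitting $e_{n+1}=(I-P_t)e_{n+1}-P_tz^\dagger+P_tz_{n+1}$, we find
$$\||B|^{-\theta}e_{n+1}\|\le t^{-1-\theta}\|Be_{n+1}\|+\omega t^{p-\theta}+C\omega\sigma_n^{p-1}\big(t^{1-\theta}+C_Q\beta_nt^{\gamma-\theta}\big). \tag{21}$$
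For $t=\sigma_n$ the right-hand side is at most $C\omega\sigma_n^{p-\theta}$, because $C_QK\omega\le1$. This constant and the one in Lemma 1 are independent of $K$. Hence (20) holds for $n+1$ if $K\ge Cq^2$. □

For the truncated iteration, the restriction $b\ge-2s$ is not needed.

**Theorem 2** *Let Assumption 1 and the smallness condition hold. Suppose that $-s\le b\le a+s$, or that (6) holds and $u\ge u_*$. Then the truncated iteration is well defined up to $N(\delta)$, and*
$$\|x_{N(\delta)}-x^\dagger\|\le C\,\omega^{\frac a{a+u}}\delta^{\frac u{a+u}}.$$

*Proof.* We show $|e_n|_{\sigma_n}\le K\delta_n$ by induction, starting as before. Assume this bound for $n$, and put $\sigma=\sigma_n$. Since $e_n=\Pi_ne_n-(I-\Pi_n)z^\dagger$, (17) gives, for $0\le t\le u-s$ and $h\in\mathcal R(\Pi_n)$,
$$\|e_n\|_t\le C\Lambda_n^t\sigma^{-1}K\delta_n,\qquad\|h\|_t\le\Lambda_n^t\sigma^{-1}|h|_\sigma. \tag{22}$$
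The choice $t=-s$ yields
$$\|x_n-x^\dagger\|\le CK\omega\sigma^{p-\theta}. \tag{23}$$
In particular, $x_n\in\mathcal B_\rho$.

By (13), at most one of $\gamma,\gamma'$ is negative, and neither is negative if $-s\le b\le a+s$. Suppose that one of them equals $-\kappa<0$. Then
$$t:=\kappa(\tilde a+s)=u_*+\kappa(a+s)\le u-s,\qquad\Lambda_n^t\le\Lambda_n^u\sigma^{-\kappa}=\sigma^{\theta-p}\sigma^{-\kappa}.$$
So (12) and (22) give
$$\||B|^{-\kappa}h\|\le C\sigma^{\theta-p}\sigma^{-\kappa-1}|h|_\sigma,\qquad\||B|^{-\kappa}e_n\|\le C\sigma^{\theta-p}\sigma^{-\kappa-1}K\delta_n.$$
For nonnegative exponents we use (14). In all cases,
$$\||B|^{\gamma'}e_n\|\,\||B|^\gamma h\|\le C\sigma^{\theta-p}\sigma^{\gamma+\gamma'-2}K\delta_n|h|_\sigma=CK\omega\,|h|_\sigma,$$
and likewise $\||B|^{\gamma'}e_n\|\,\||B|^\gamma e_n\|\le CK^2\omega\delta_n$.

By (15) and the mean value inequality, (19) holds once $C_R$ and $C_Q\omega$ are small in terms of $K$. Lemma 1 closes the induction for $K\ge Cq^2$. The assertion follows from (23) with $n=N(\delta)$ and (18). □

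### 4.3 A-posteriori stopping

We now return to the original iteration and prove the positive part of the conjecture.

**Theorem 1** *Let $b\ge-2s$, and let Assumption 1 and the smallness condition hold. For $\tau$ sufficiently large, the rule (10) stops the original iteration at an index $n_*\le N(\delta)$, and*
$$\|x_{n_*}-x^\dagger\|\le\overline m^{\,\theta}\,|||x_{n_*}-x^\dagger|||_0\le C_\tau\,\omega^{\frac a{a+u}}\delta^{\frac u{a+u}}.$$

*Proof.* For $n\le N(\delta)$, interpolation gives
$$\beta_n\le\||B|^{-\theta}e_n\|^{\frac ba}\|Be_n\|^{1-\frac ba},\qquad\||B|^\gamma e_n\|\le\||B|^{-\theta}e_n\|^{1-\frac ba}\|Be_n\|^{\frac ba}. \tag{24}$$
With (15) and (20) we obtain
$$\|F(x_n)-y-Be_n\|\le(C_R+C_QK\omega)\|Be_n\|\le\tfrac12\|Be_n\|.$$
The residuals at $N(\delta)-1$ and $N(\delta)$ are therefore at most $(1+2K)\delta$. Thus $n_*\le N(\delta)$ for $\tau\ge1+2K$. The same inequality and (10) give $\|Be_n\|\le2(\tau+1)\delta$ for $n=n_*-1$ and $n=n_*$.

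Let $n=n_*-1$. Since $(p+1)(1-b/a)\ge1-\gamma$, (24) implies $\beta_n\le C_\tau\omega\sigma_\delta^{1-\gamma}$. By (18), $\sigma_n^{p-1}\le q\sigma_\delta^{p-1}$. Inserting these bounds in (21) with $t=\sigma_\delta$ gives $\||B|^{-\theta}e_{n_*}\|\le C_\tau\omega\sigma_\delta^{p-\theta}$. □

**Remark 2** For a $\nu$-method with $k_n=2^n$, the total number of inner steps in Theorems 1 and 2 is
$$\sum_{n<N(\delta)}k_n\le C\sigma_\delta^{-1}=O\big(\delta^{-\frac{a+s}{a+u}}\big).$$
For Landweber iteration the exponent doubles. These are the counts obtained in [6] for $Q=0$.

## 5 Counterexamples and lower bounds

In this section $\mathcal Y=\mathcal X$ and $L^{-1}$ is compact.

### 5.1 Divergence for $b<-2s$

In the next example, each Newton step excites a new eigenvector of $L$. The coupling is small enough for (5), but the preconditioner amplifies it.

**Theorem 3** *Let $b<-2s$ and $C_Q>0$, and let $(g_n)$ be as in Section 2.1. There is a $C^\infty$ map $F:\mathcal X\to\mathcal X$ with $F(0)=0$ and $F'(0)=\frac12L^{-a}$ that satisfies (A1)–(A3) with $x^\dagger=0$, $\rho=\infty$ and $R=I$, and that has the following property.*

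*For an eigenvector $\phi_0$ of $L$ and every $t\ne0$, the original iteration with $x_0=t\phi_0$ and $y^\delta=y=0$ is well defined in $\mathcal X$, and*
$$\inf_n\|x_n-x^\dagger\|>0,\qquad\|x_n-x^\dagger\|\to\infty.$$

Here (A4) holds for every $u$, with $\omega=O(|t|)$. Exact data are admissible at every noise level, so no stopping rule yields convergence as $\delta\to0$.

*Proof. The operator.* Since $b<-2s$ forces $s<0$, we have $b':=\max\{b,-s\}<-2s$. We select orthonormal eigenvectors $\phi_0,\phi_1,\dots$ of $L$ with eigenvalues $l_0<l_1<\dots$, and put
$$\mu_j=\tfrac12l_j^{-(a+s)},\qquad m_j=\min_{[0,1]}g_j,\qquad c_j=\exp(3^j)\,l_{j+1}^{2s}/m_j.$$
Because $b'+2s<0$, the $l_{j+1}$ can be chosen recursively so large that
$$\mu_{j+1}^2\operatorname{Lip}(g_j)\le\frac{m_j}2,\qquad\varepsilon:=3\sum_{j\ge0}c_j\,l_j^a\,l_{j+1}^{b'}\le\min\Big\{\frac{C_Q}4,\frac{\mu_0}{14C_g}\Big\}. \tag{25}$$
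Note that $C_g\ge1$ by (9). With $\xi_j=\langle x,\phi_j\rangle$ and $\psi(\xi)=\xi^2/(1+\xi^2)$, define
$$F(x)=\tfrac12L^{-a}x+\Phi(x)\phi_0,\qquad\Phi(x)=\sum_{j\ge0}c_j\,\psi(\xi_j)\sin\xi_{j+1}.$$
This map is $C^\infty$, since $\sum c_j<\infty$ and all derivatives of $\psi$ are bounded. From $\psi(\xi)+|\psi'(\xi)|\le3\min\{1,|\xi|\}$ we get
$$|\Phi'(x)h|\le\varepsilon\min\{1,\|x\|_{-a}\}\,\|h\|_{-b'}. \tag{26}$$
Thus $T=\frac12L^{-a}$, and $|||h|||_r\ge\frac12\|h\|_r$ for $r\ge-a$. Conditions (A1)–(A3) now follow from (25) and (26).

*The iterates.* Let $V_n=\operatorname{span}\{\phi_0,\dots,\phi_n\}$. If $x_n\in V_n$, then
$$B_n=B+\langle\cdot,w_n\rangle\phi_0,\qquad w_n=L^{-s}\nabla\Phi(x_n)\in V_{n+1},\qquad\|w_n\|\le\varepsilon.$$
The bracket in (2) equals $\alpha_n\phi_0$, where
$$\alpha_n=\alpha-\Phi(x_n)+\Phi'(x_n)(x_n-x_0),\qquad\alpha=-\langle Tx_0,\phi_0\rangle.$$
The space $V_{n+1}$ is invariant under $B_n$ and $B_n^*$. Hence $x_{n+1}\in V_{n+1}$, and all iterates are well defined.

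We claim that $\|z_n\|\le3C_g\|x_0\|_s$ and $|\alpha_n-\alpha|\le|\alpha|/2$ for all $n$. The first bound holds for $z_0=0$. It implies the second, because $|\alpha|=\mu_0\|x_0\|_s$ and, by (26),
$$|\alpha_n-\alpha|\le\varepsilon(\|x_0\|_s+2\|z_n\|)\le7C_g\varepsilon\|x_0\|_s.$$
Moreover, $B_n\phi_0=\tilde\mu\phi_0$ with $\tilde\mu\ge\mu_0/2$. Therefore
$$\|z_{n+1}\|=\frac{|\alpha_n|}{\tilde\mu}\,\|g_n(B_n^*B_n)B_n^*B_n\phi_0\|\le3C_g\|x_0\|_s,$$
which proves the claim.

*Growth.* Put $A_n=|\langle x_n,\phi_n\rangle|$, $G=g_n(B_nB_n^*)$ and
$$\kappa=\langle w_n,\phi_{n+1}\rangle=l_{n+1}^{-s}c_n\psi(A_n).$$
Then
$$\langle z_{n+1},\phi_{n+1}\rangle=\alpha_n\big(\kappa\langle G\phi_0,\phi_0\rangle+\mu_{n+1}\langle G\phi_0,\phi_{n+1}\rangle\big),$$
and $\langle G\phi_0,\phi_0\rangle\ge m_n$. Since $(B_nB_n^*-\mu_{n+1}^2)\phi_{n+1}=\mu_{n+1}\kappa\phi_0$, the spectral theorem gives
$$|\langle G\phi_0,\phi_{n+1}\rangle|\le\|(G-g_n(\mu_{n+1}^2))\phi_{n+1}\|\le\operatorname{Lip}(g_n)\,\mu_{n+1}\kappa.$$
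With (25) we arrive at
$$A_{n+1}\ge\tfrac14|\alpha|\,l_{n+1}^{-s}\kappa\,m_n\ge c\,\exp(3^n)\min\{1,A_n\}^2,\qquad c:=\min\{1,|\alpha|/8\}. \tag{27}$$
By induction, $c\min\{1,A_n\}\ge(c\min\{1,|t|\})^{2^n}>0$. Inserting this in (27) gives $\log A_{n+1}\ge3^n-O(2^n)$. Since $\|x_n\|\ge A_n$, both assertions follow. □

**Remark 3** The same $F$ satisfies (A1)–(A3) with $s=0$ and $b=0$. By Theorem 1, the method without preconditioning attains the optimal rate for small $t$. The divergence is thus caused by the preconditioner. For $b=0$, the classical case of (5), the conjecture fails for every $s<0$.

### 5.2 A lower bound for all algorithms

From now on, let $b<-s$, so that $\gamma<0$, and let $a<\tilde a<\infty$. Let $(\phi_j)_{j\ge1}$ be an orthonormal eigenbasis of $L$ with nondecreasing eigenvalues $l_j\asymp j^{1/d}$, as for Sobolev scales on a $d$-dimensional domain.

Fix $x_0=0$, $\overline m=1$, $\underline m=\frac12$, and any positive $C_R,C_Q,\omega$. Let $\mathcal P_\delta$ be the set of triples $(F,x^\dagger,y^\delta)$ satisfying (1), (6) and Assumption 1 with $\rho=\infty$. A lower bound for this class also holds for the larger classes with finite $\rho$. Constants may now depend on $L$ and on all fixed parameters.

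An *algorithm with $k$ evaluations* knows $L$, the parameters, $\delta$ and $y^\delta$. It chooses at most $k$ points $x$ adaptively, receives $F(x)$ and the whole operator $F'(x)$ at each, and returns some $\hat x\in\mathcal X$. It may use random numbers and arbitrary measurable operations.

**Theorem 4** *In this setting, let $u<u_*$. There are $c,C>0$ such that the following holds for all $0<\delta\le1$ and all integers $N\ge C\delta^{-d/(a+u_*)}$. For every algorithm with at most $e^{cN}$ evaluations, there is a problem in $\mathcal P_\delta$ on which*
$$\|\hat x-x^\dagger\|\ge c\,N^{-u/d}$$
*with probability at least $3/4$.*

*Proof.* We construct a random operator that is almost constant along a hidden line and equals a fixed linear map at most points.

*Parameters.* Let $f=\phi_N$, $E'=\operatorname{span}\{\phi_{N+1},\dots,\phi_{2N}\}$, $E=\mathbb Rf\oplus E'$ and $l=l_N$. Put
$$\sigma=\tfrac12l_{2N}^{-(a+s)},\qquad\varepsilon=\frac{l^{-(\tilde a+s)}}{2\sigma},\qquad t=\tfrac12\omega\sigma^p,\qquad r_0=\frac2{C_Q}\sigma^\theta\varepsilon^{-\gamma},\qquad\vartheta=\frac{\min\{1,C_R\}}{32}.$$
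Then $\varepsilon\asymp l^{a-\tilde a}$, $t\asymp l^{s-u}$ and $r_0\asymp l^{s-u_*}$. Since $u<u_*$, taking $C$ large ensures
$$\varepsilon\le1,\qquad16r_0\le\vartheta t.$$
Draw $v$ uniformly from the unit sphere of $E'$, and independently draw $\xi$ uniformly from the ball of radius $4r_0$ in $E'$. Set
$$\mathbf n=\vartheta f+\sqrt{1-\vartheta^2}\,v,\qquad z_*=tf+\xi.$$
Let $P$ be the orthogonal projector of $E$ onto the complement of $\mathbf n$. For $z\in E$, write
$$r=\|P(z-z_*)\|,\qquad\zeta=\langle z-z_*,\mathbf n\rangle.$$

*The operator.* Let $\chi$ be smooth, zero on $(-\infty,\frac12]$ and one on $[1,\infty)$, with $0\le\chi'\le3$. Let $\varphi$ be smooth and odd, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$, with $0\le\varphi'\le1$. Define
$$\Psi(r,\zeta)=\chi(r/r_0)\;4\vartheta r\;\varphi\Big(\frac\zeta{4\vartheta r}\Big),$$
with $\Psi=0$ for $r\le r_0/2$. Since $|\varphi(\lambda)|\le2$ and $|\varphi(\lambda)-\lambda\varphi'(\lambda)|\le2$, we have
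$$|\Psi_r|\le32\vartheta,\qquad0\le\Psi_\zeta\le1,\qquad\Psi=\zeta\ \text{ if }r>r_0\text{ and }|\zeta|<4\vartheta r. \tag{28}$$
For $x=x_E+x_\perp\in E\oplus E^\perp$, put
$$F(x)=G(L^sx_E)+\tfrac12L^{-a}x_\perp,\qquad G(z)=\sigma\big[z-(1-\varepsilon)(\zeta-\Psi(r,\zeta))\,\mathbf n\big].$$
The solution and the data are
$$x^\dagger=L^{-s}z^\dagger,\qquad z^\dagger=Pz_*,\qquad y^\delta=\sigma tf.$$

*Membership in $\mathcal P_\delta$.* At $z^\dagger$ we have $r=0$. Hence $B=\sigma(P+\varepsilon\langle\cdot,\mathbf n\rangle\mathbf n)$ on $E$, and $B=\frac12L^{-(a+s)}$ on $E^\perp$. The choice of $\sigma$ and $\varepsilon$ gives (A1) and (6). Condition (A4) holds because $\||B|^{-p}z^\dagger\|\le2t\sigma^{-p}=\omega$.

For $r\le r_0/2$ we have $F'(x)=T$. Otherwise, with $\mathbf r=P(z-z_*)/r$ and $h\in E$,
$$G'(z)h=Bh+(1-\varepsilon)\Psi_r\langle Bh,\mathbf r\rangle\mathbf n+\sigma(1-\varepsilon)\Psi_\zeta\langle h,\mathbf n\rangle\mathbf n. \tag{29}$$
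The first and third terms together have operator norm at most $\sigma$, and so does the second. Thus $\|F'(x)h\|\le\|h\|_{-a}$ for all $x,h\in\mathcal X$, which implies (A2).

Take $R(x)=I+(1-\varepsilon)\Psi_r\langle\cdot,\mathbf r\rangle\mathbf n$. Then $\|R(x)-I\|\le C_R$ by (28). The third term of (29) defines $Q(x)L^{-s}$. It satisfies (5), because for $r>r_0/2$ and $e=L^s(x-x^\dagger)$,
$$C_Q\,\||B|^{\gamma'}e\|\,\||B|^\gamma h\|\ge C_Q\,\sigma^{\gamma'}\frac{r_0}2\,(\sigma\varepsilon)^\gamma|\langle h,\mathbf n\rangle|=\sigma|\langle h,\mathbf n\rangle|.$$
Finally, $y=\sigma(z_*-\varepsilon\langle z_*,\mathbf n\rangle\mathbf n)$. As $u_*\le\tilde a-a$,
$$\|y-y^\delta\|\le\sigma(4r_0+2\varepsilon t)=O\big(l^{-(a+u_*)}\big).$$
This is at most $\delta$ if $C$ is large.

*The evaluations.* We use the bound for spherical caps [1, Lemma 2.2]: for fixed $h\in E$,
$$\mathbb P\big(|\langle v,h\rangle|>\vartheta\|h\|\big)\le2e^{-N\vartheta^2/2}. \tag{30}$$
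Fix $z\in E$. Comparing volumes gives $\mathbb P(\|z-z_*\|\le2r_0)\le2^{-N}$. Apply (30) conditionally on $\xi$. Outside an event of probability at most $3e^{-N\vartheta^2/2}$, we have
$$\|z-z_*\|>2r_0,\qquad|\zeta|\le2\vartheta\|z-z_*\|.$$
Then $r>\frac12\|z-z_*\|$, so $r>r_0$ and $|\zeta|<4\vartheta r$. By (28), $G=\sigma I$ in a neighborhood of $z$.

Fix the random numbers of the algorithm, and answer its $k$ queries with the linear map
$$F_0x=\sigma L^sx_E+\tfrac12L^{-a}x_\perp.$$
Neither $F_0$ nor $y^\delta$ depends on $(v,\xi)$, so the resulting queries and output $\hat x$ do not either. With probability at least $1-3ke^{-N\vartheta^2/2}$, the map $F$ agrees with $F_0$ near all these queries. The run on $F$ then returns the same $\hat x$.

*The error.* Let $\hat z$ be the component of $L^s\hat x$ in $E'$. By (30), the distance from $v$ to $\mathbb R\hat z$ is at least $\sqrt{1-\vartheta^2}$, except with probability at most $2e^{-N\vartheta^2/2}$. The component of $z^\dagger$ in $E'$ lies within $4r_0$ of $-t\vartheta\sqrt{1-\vartheta^2}\,v$. Outside the exceptional events, therefore,
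$$\|\hat x-x^\dagger\|\ge l^{-s}\big(t\vartheta(1-\vartheta^2)-4r_0\big)\ge\tfrac12\vartheta\,l^{-s}t\asymp N^{-u/d}.$$
The exceptional events have total probability at most $3(k+1)e^{-N\vartheta^2/2}$. This is less than $1/4$ for $k\le e^{N\vartheta^2/4}$ and $N$ large. Averaging over the random numbers and applying Fubini's theorem gives a fixed pair $(v,\xi)$ with the asserted property. □

**Remark 4** These operators are $C^\infty$ and satisfy (3) at every point. Fitting the data is easy: the known element $L^{-s}(tf)$ has residual at most $3\delta$. The difficulty is to find, among the elements that fit the data, one close to the solution singled out by the source condition.

### 5.3 Sharpness of the lower bound

It remains to show that the data determine $x^\dagger$ to the accuracy (4). Since $\gamma<0$, integrating (15) along a straight line may give no finite bound. We follow a polygonal path instead.

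**Lemma 2** *Let $b<-s$, and let (A1)–(A3) hold with $\rho=\infty$. For $x\in\mathcal X$, $e=L^s(x-x^\dagger)$ and $t>0$,*
$$\|F(x)-y-Be\|\le C_\theta\big(C_R+C_Qt^{-\theta}\|e\|\big)\,|e|_t,$$
*where $C_\theta$ depends only on $\theta$.*

*Proof.* For $h\in\mathcal X_{-s}$, put $H(h)=F(x^\dagger+L^{-s}h)-y-Bh$. Let $t_j=2^{-j}t$ and $h_j=P_{t_j}e$. Since $e-h_j\in\mathcal R(|B|^\theta)$, Proposition 1 gives $h_j\in\mathcal X_{-s}$. As $B$ is injective, $h_j\to0$, and $\|H(h_j)\|\le2\|h_j\|\to0$ by (A2).

We apply (15) on each segment, using $0<\gamma'\le1$, (13) and (14). This gives
$$\|H(e)-H(h_0)\|\le C_R\|Be\|+C_Q\,t^{\gamma'-1}|e|_t\;t^\gamma\|e\|$$
and
$$\|H(h_j)-H(h_{j+1})\|\le C_Rt_j\|e\|+C_Qt_j^{\gamma'}t_{j+1}^\gamma\|e\|^2\le C_Rt_j\|e\|+2C_Qt_j^{1-\theta}\|e\|^2.$$
Now sum over $j$, using $\theta<1$ and $t\|e\|\le|e|_t$. □

**Proposition 3** *In the setting of Section 5.2, let $C_R$ and $C_Q\omega$ be sufficiently small, and let $\delta\le\omega$. A deterministic algorithm attains (4) uniformly on $\mathcal P_\delta$ with at most $\exp(C\delta^{-d/(a+u)})$ evaluations.*

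*Proof.* By (16), $x^\dagger$ lies in $\mathcal K=\{x:\|x\|_u\le\omega\}$. In $\mathcal X_{-a}$, this set is an ellipsoid with semiaxes of order $j^{-(a+u)/d}$. It therefore contains a $\delta$-net with at most $\exp(C\delta^{-d/(a+u)})$ points [4, Section 1.3]. Put $\sigma=\sigma_\delta$, and let $\hat x$ minimize
$$J(x)=\|F(x)-y^\delta\|^2+\sigma^2\|x\|_s^2$$
over the net. With $e=L^s(x-x^\dagger)$,
$$J(x)-\sigma^2\|z^\dagger\|^2=\|F(x)-y^\delta\|^2+\sigma^2\|e\|^2+2\sigma^2\langle z^\dagger,e\rangle. \tag{31}$$
At a net point with $\|x-x^\dagger\|_{-a}\le\delta$, interpolation gives $\|e\|\le2\omega\sigma^p$, so $|e|_\sigma\le3\delta$. By Lemma 2 and (16), the expression (31) is at most $C\delta^2$ there. Hence it is at most $C\delta^2$ at $\hat x$.

Now let $e=L^s(\hat x-x^\dagger)$, and define $t\le1$ by $\|e\|=8\omega t^p$. Suppose $t>\sigma$. Since $t^{-\theta}\|e\|\le8\omega$, Lemma 2 and smallness give $\|F(\hat x)-y-Be\|\le\frac12|e|_t$. Consequently,
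$$|e|_t\le2\|F(\hat x)-y\|+2t\|e\|.$$
By (16) and $t^{p-1}\le\sigma^{p-1}$,
$$2\sigma^2|\langle z^\dagger,e\rangle|\le2\sigma^2\omega t^{p-1}|e|_t\le4\delta\|F(\hat x)-y\|+\tfrac12\sigma^2\|e\|^2.$$
Inserting this in (31) yields $\sigma\|e\|\le C\delta$. The same bound is immediate if $t\le\sigma$. Interpolation between $\|\hat x-x^\dagger\|_s\le C\omega\sigma^p$ and $\|\hat x-x^\dagger\|_u\le2\omega$ proves (4). □

**Corollary 1** *In the setting of Section 5.2, let $C_R$ and $C_Q\omega$ be sufficiently small, and let $M$ be sufficiently large. Let $k(\delta)$ be the least number of evaluations with which an algorithm attains $\|\hat x-x^\dagger\|\le M\delta^{u/(a+u)}$ with probability at least $1/2$ on every problem in $\mathcal P_\delta$. Then, as $\delta\to0$,*
$$k(\delta)=O\big(\delta^{-\frac{a+s}{a+u}}\big)\quad\text{if }u\ge u_*,\qquad\qquad\log k(\delta)\asymp\delta^{-\frac d{a+u}}\quad\text{if }u<u_*.$$
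*The first bound holds even if each application of $F'(x)$ or $F'(x)^*$ to a vector counts as an evaluation.*

*Proof.* The upper bounds follow from Theorem 2, Remark 2 and Proposition 3. For the lower bound, apply Theorem 4 with $N=\lfloor c'\delta^{-d/(a+u)}\rfloor$, where $c'>0$ is so small that $c\,(c')^{-u/d}>M$. Since $u<u_*$, this $N$ is admissible for small $\delta$. □

**Remark 5** Taking $N\asymp\delta^{-d/(a+u_*)}$ in Theorem 4 shows that polynomially many evaluations cannot guarantee a rate better than $\delta^{u/(a+u_*)}$. The conjecture in [6] does not assume (6), so its hypotheses admit our examples for every $\tilde a$, and $u_*\to\infty$ as $\tilde a\to\infty$. For $b<-s$ and $l_j\asymp j^{1/d}$, no algorithm of polynomial cost therefore attains any Hölder rate uniformly under those hypotheses.

**Remark 6** Theorems 1 and 3 decide the conjecture for all admissible $a,s,b,u$. For other algorithms, one range is left open: $a+s<b<-2s$, with $u<u_*$ or without (6). This range is empty for $s\ge-a/3$. In it, (2) can diverge, and we do not know whether another method attains (4) at the cost of Remark 2.
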